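# THE LEAST VARIANCE OF UNBIASED ESTIMATES OF A FOURIER COEFFICIENT FROM INDEPENDENT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maire's iterated control variates give unbiased estimates of the coefficients of a function from its values at independent random points. We determine how small the variance of such estimates can be for periodic functions of $d$ variables whose Fourier coefficients are bounded by $\max(1,|j|)^{-L}$, with $L>d$. For every frequency $k$ and every number $n\ge L+2$ of points, we find the least worst-case variance up to factors depending only on $d$ and $L$. Its order is $n^{-2L/d}$ when $|k|\le n^{1/d}$. Beyond this frequency it decreases in dimension one like a power of $|k|/n$, with a logarithmic factor when $2L$ is an integer. The exponent alternately grows with $L$ and stays constant. The decrease is only logarithmic in dimension two, and there is none in higher dimensions. The upper bound is reached with uniform points by adding one step to the iterated method. The lower bound allows nonlinear estimates and independent points with arbitrary laws.

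**Keywords:** Monte Carlo integration, Control variates, Unbiased estimates, Oscillatory integrals, Lower bounds.

## Introduction

Random sampling can estimate a Fourier coefficient without bias, however high its frequency and however small the sample. Independent runs can then be averaged with no aliasing error. The price is the variance, and one would like to know how far it can be reduced.

Maire [8] reduces it by using each approximation of the function as a control variate for the next one. In dimension one, for coefficients decaying like $|j|^{-L}$, he obtains from $n$ independent points unbiased estimates of about $n/\log n$ coefficients, each with variance $O(n^{1-2L+\varepsilon})$. We keep the decay assumption, the independence and the absence of bias. We then find the best possible order of the variance, for every coefficient and in every dimension.

The first part states the problem and recalls what is known. It then describes an additional step for the iterated method, which uses the rare groups of sample points lying unusually close together. It ends with an inequality which reduces lower bounds to an interpolation problem.

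The second part gives the order of the least variance. The additional step gains a power of the frequency in dimension one and a logarithm in dimension two. From dimension three on, only a constant factor can be gained. No importance sampling or stratification with independent points improves these orders. We also solve the problem for dependent points, which shows what independence costs. The longer proofs are in the appendix.

## 1. A general study of unbiased estimates

### 1.1. The problem and earlier results.

1.1.1. *Setting.* Let $D=\mathbb R^d/\mathbb Z^d$, $e_j(x)=\exp(2\pi\mathrm i\,j\cdot x)$ and $a_j(f)=\int_Df\,\overline{e_j}$. For $L>d$, let $F_L$ be the set of continuous complex functions such that
$$|a_j(f)|\le\max(1,|j|)^{-L}\qquad(j\in\mathbb Z^d).$$
For $d=1$ this is, up to normalisation, assumption (ii) of [8, Theorem 2.1] for the Fourier basis.

An *estimate* $\hat a$ is a measurable function of random points $X=(X_1,\dots,X_n)$, of the values $f(X_i)$, and of an auxiliary random variable $W$. The law of $(X,W)$ does not depend on $f$. The estimate is *unbiased* if $E\hat a=a_k(f)$ for all $f\in F_L$. We put
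$$v(n,k)=\inf\ \sup_{f\in F_L}E|\hat a-a_k(f)|^2,$$
where the infimum is over all unbiased estimates with independent $X_i$. Each $X_i$ may have its own law, which may depend on $n$, $k$ and $L$ and may have atoms. We write $v^{\rm dep}(n,k)$ for the same infimum without the independence condition.

Throughout, $c$ and $C$ are positive constants depending only on $d$ and $L$, and $A\asymp B$ means $cB\le A\le CB$. Balls are closed. We assume $n\ge L+2$ and put
$$t=2+|k|\,n^{-1/d},\qquad\rho=\tfrac1{10}n^{-1/d},\qquad s_j=\max(|j|,1/\rho)^{-L}.$$

1.1.2. *Known results.* Krieg [7] showed that iterated control variates reach the optimal order of $L^2$ approximation when the basis and the sample grow geometrically from step to step. His argument, recalled in lemma 1.1, gives $v(n,k)\le Cn^{-2L/d}$. For bounded $t$, the matching lower bound is of the type which goes back to Bakhvalov [1]. We claim nothing new in that range.

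Unbiased estimates at arbitrary frequencies are studied in signal processing. Masry [9] uses stratified points and Masry-Vadrevu [10] antithetic ones. Tarczynski-Ahmad [14] mix fixed and random points and obtain a variance $O(n^{-5})$ uniformly in the frequency. These works give upper bounds for particular schemes. For deterministic methods on univariate Sobolev spaces, where no condition is put on the bias, the optimal error in $n$ and $k$ was found by Novak-Ullrich-Woźniakowski [12]. Lower bounds on the variance under a constraint on the bias are given for several statistical models by Derumigny and Schmidt-Hieber [2]. We know of no earlier determination of $v(n,k)$ for large $t$.

Our additional step is a U-statistic in the sense of Hoeffding [5]. Close pairs of random design points have been used in a similar way to estimate the noise level in regression, see Shen-Gao-Witten-Han [13].

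### 1.2. Description of the algorithm.

All the points used here are independent and uniform on $D$.

1.2.1. *The iterated steps.* These are the steps of [8], with a geometric schedule as in [7]. Let
$$\Gamma_i=\{j\in\mathbb Z^d:|j|_\infty<2^i\},\qquad N_i=\lceil4^L\rceil\,2^{(i+1)d}.$$
Start from $f^{(0)}=0$. At step $i$, draw $N_i$ new points $Y_l$ and put
$$f^{(i)}=f^{(i-1)}+\sum_{j\in\Gamma_i}\Big(\frac1{N_i}\sum_{l=1}^{N_i}(f-f^{(i-1)})(Y_l)\,\overline{e_j(Y_l)}\Big)e_j.$$
Stop at the largest $M\ge0$ such that $N_1+\dots+N_M\le n/2$. Then $2^M\asymp1/\rho$. The number $N$ of unused points is at least $n/2$ and at least $L+2$.

**Lemma 1.1.** *For $f\in F_L$, the residue $g=f-f^{(M)}$ satisfies $E|a_j(g)|^2\le Cs_j^2$ for all $j$.*

*Proof.* Let $\varepsilon_i=E\int_D|f-f^{(i)}|^2$, so that $\varepsilon_0\le C$. For $j\in\Gamma_i$, the coefficient $a_j(f-f^{(i)})$ is the error of a sample mean, and its mean square is at most $\varepsilon_{i-1}/N_i$. For $j\notin\Gamma_i$ it equals $a_j(f)$. Hence
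$$\varepsilon_i\le4^{-L}\varepsilon_{i-1}+C2^{-i(2L-d)},$$
and by induction $\varepsilon_i\le C2^{-i(2L-d)}$. If $M\ge1$, this gives the bound $C2^{-2LM}$ for $j\in\Gamma_M$. The other coefficients, and the case $M=0$, are covered by the definition of $F_L$. □

1.2.2. *The additional step.* Choose an integer $0\le p\le L$ and a bounded probability density $q$ for $y=(y_1,\dots,y_p)\in B(0,\rho)^p$. Put $y_0=0$. Wherever $q(y)>0$, choose uniformly bounded measurable weights $c_0(y),\dots,c_p(y)$ such that
$$\lambda_y(j)=\sum_{i=0}^pc_i(y)e_j(y_i)\quad\text{satisfies}\quad\lambda_y(k)=1.$$
Define
$$H(x_0,\dots,x_p)=q(y)\,\overline{e_k(x_0)}\sum_{i=0}^pc_i(y)g(x_i),\qquad y_i=x_i-x_0,$$
with $H=0$ where $q(y)=0$. Let $U$ be the average of $H$ over all ordered choices of $p+1$ of the $N$ unused points. Our estimate is
$$\hat a=a_k(f^{(M)})+U.$$
For $p=0$ we have $q=c_0=1$, and $U$ is the ordinary Monte Carlo correction.

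**Lemma 1.2.** *This estimate is unbiased and, for $f\in F_L$,*
$$\operatorname{Var}(\hat a)\le Cn^{-p-1}\sup_y\,q(y)V(y),\qquad\text{where }V(y)=\sum_js_j^2|\lambda_y(j)|^2.$$

*Proof.* See section 3.1. □

### 1.3. A property of all unbiased estimates.

For $\gamma\ge0$ put
$$\|G\|_\gamma^2=\sum_j\max(|j|,1/\rho)^{2\gamma}|a_j(G)|^2.$$
We write $\|G\|=\|G\|_L$, and we call $\mathcal H$ the corresponding Hilbert space of continuous functions.

**Lemma 1.3.** *Consider an unbiased estimate whose variance is at most $v$ on $F_L$, with any joint law for the points. Let $g\in\mathcal H$ be fixed. Let $G_X\in\mathcal H$ depend measurably on $X$, with $E\|G_X\|^2<\infty$ and $G_X(X_i)=g(X_i)$ for all $i$. Then*
$$\big|\operatorname{Re}\big(a_k(g)-E\,a_k(G_X)\big)\big|^2\le4\pi^2\,v\,E\|G_X\|^2.$$

*Proof.* See section 3.2. □

The proof adapts the integration by parts behind the van Trees inequality, see Gill-Levit [3].

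## 2. The order of the least variance

### 2.1. Independent points.

Write $L=m+\tau$ with $m$ an integer and $0\le\tau<1$. Define $\omega(t)$ by the following table.

| Dimension | Condition | $\omega(t)$ |
|---|---|---|
| $d=1$ | $\tau=0$ | $t^{m-1}\log t$ |
| $d=1$ | $0<\tau<1/2$ | $t^{m-1+2\tau}$ |
| $d=1$ | $\tau=1/2$ | $t^m/\log t$ |
| $d=1$ | $1/2<\tau<1$ | $t^m$ |
| $d=2$ | none | $\log t$ |
| $d\ge3$ | none | $1$ |

**Theorem 2.1.** *Let $L>d$. For all $n\ge L+2$ and all $k\in\mathbb Z^d$,*
$$v(n,k)\asymp\frac{n^{-2L/d}}{\omega(2+|k|n^{-1/d})}.$$
*The upper bound is reached by the algorithm of section 1.2.*

*Proof.* See sections 2.2 and 2.3 for the upper bound and section 3.5 for the lower bound. □

**Remark 2.2.** On the frequencies treated in [8], the variance bound $n^{1-2L+\varepsilon}$ can be lowered to $n^{-2L}$ and no further. Above the frequency $n$, the least variance decays with exponent $\min(m,m-1+2\tau)$. This exponent is constant for $L$ between $m+\frac12$ and $m+1$.

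**Remark 2.3.** The same orders hold for real functions. Indeed, an estimate which is unbiased for the real members of $F_L$ can be applied to $\operatorname{Re}f$ and $\operatorname{Im}f$ at the same points. This multiplies the worst-case variance by at most $4$.

With $p=0$ we have $V=\sum_js_j^2\le C\rho^{2L-d}$, and lemma 1.2 gives
$$\operatorname{Var}(\hat a)\le Cn^{-2L/d}.\tag{1}$$
This is the required upper bound when $d\ge3$, and in every dimension when $t$ is bounded. In the next two sections we may therefore assume that $t$ exceeds a large constant. We put $\kappa=|k|$, so that $\kappa\rho\asymp t$ is large too.

### 2.2. Application of the algorithm in dimension one.

2.2.1. *Choice of the groups.* Take $p=m$ and
$$I_i=\{y\in\mathbb R:|\kappa y-i/2|\le1/6\}.$$
Under $q$ the $y_i$ are independent, and $y_i$ is uniform on $I_i$ for $1\le i<m$. If $\tau>0$, then $y_m$ is uniform on $I_m$. If $\tau=0$, then $y_m$ has a density proportional to $1/y$ on
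$$\big(I_m+\{0,1/\kappa,2/\kappa,\dots\}\big)\cap(0,\rho].$$

Let $[y]G=\sum_iw_iG(y_i)$ be the divided difference at $0=y_0<y_1<\dots<y_m$, where $w_i=\prod_{l\ne i}(y_i-y_l)^{-1}$. The signs of the $w_i$ alternate, and $\operatorname{Re}((-1)^ie_k(y_i))\ge1/2$. Hence
$$|[y]e_k|\ge\tfrac12\sum_i|w_i|\ge\frac1{2y_1\cdots y_m}\ge\frac{c\kappa^{m-1}}{y_m}.$$
We choose $c_i(y)=w_i/[y]e_k$. Then $\lambda_y(k)=1$ and $|\lambda_y(j)|\le\sum_i|c_i(y)|\le2$.

A divided difference of order $l$ is bounded by the supremum of the $l$th derivative. Use this with $l=m$, and also with $l=m-1$ after one step of the recurrence for divided differences. We get $|[y]e_j|\le C|j|^{m-1}\min(|j|,1/y_m)$, and so
$$|\lambda_y(j)|\le C(|j|/\kappa)^{m-1}\min(1,|j|y_m).\tag{2}$$

2.2.2. *Computation of the variance.* Suppose $\tau>0$. Then $q\le C\kappa^m$ and $y_m\le C/\kappa$, so
$$V(y)\le C\kappa^{-2m}\sum_{|j|\le\kappa}|j|^{2m}s_j^2+C\kappa^{1-2L}\le C\kappa^{-2m}n^{1-2\tau}\beta.$$
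Here $\beta=t^{1-2\tau}$ if $\tau<\frac12$, $\beta=\log t$ if $\tau=\frac12$, and $\beta=1$ if $\tau>\frac12$. Lemma 1.2 gives
$$\operatorname{Var}(\hat a)\le Cn^{-2L}t^{-m}\beta=Cn^{-2L}/\omega(t).$$

Suppose $\tau=0$. Then $q(y)\le C\kappa^{m-1}/(y_m\log t)$, and (2) gives
$$V(y)\le C\kappa^{2-2m}\sum_{j\ne0}\min(j^{-2},y_m^2)\le C\kappa^{2-2m}y_m.$$
Hence $\operatorname{Var}(\hat a)\le Cn^{-m-1}\kappa^{1-m}/\log t\le Cn^{-2L}/\omega(t)$.

### 2.3. Application of the algorithm in dimension two.

Take $p=1$. Let $q(y)$ be proportional to $|y|^{-2}$ on
$$\{y:\ 1/\kappa\le|y|\le\rho,\ \operatorname{Re}e_k(y)\le0\}.$$
Along a ray making an angle at most $\pi/3$ with $k$, the function $\operatorname{Re}e_k$ is a cosine of period at most $2/\kappa$. In polar coordinates, the normalising integral is thus at least $c\log t$. So $q(y)\le C/(|y|^2\log t)$.

Choose $c_1=-c_0=1/(e_k(y)-1)$. Then $\lambda_y(k)=1$ and $|\lambda_y(j)|\le C|j||y|$. As $L>2$,
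$$V(y)\le C|y|^2\sum_j|j|^2s_j^2\le C|y|^2\rho^{2L-4}.$$
Lemma 1.2 gives $\operatorname{Var}(\hat a)\le Cn^{-L}/\log t$. This completes the upper bound in theorem 2.1.

### 2.4. Comparison with dependent points.

If close points may be drawn together on purpose, as with the antithetic variables of Hammersley-Morton [4], the different cases disappear.

**Theorem 2.4.** *Let $L>d$. For all $n\ge L+2$ and all $k\in\mathbb Z^d$,*
$$v^{\rm dep}(n,k)\asymp n^{-2L/d}\,t^{-(2L-d)}.$$

*Proof.* See section 3.4. □

In dimension one the exponent of $t^{-1}$ is $2L-1$ here, while it lies between $L-1$ and $L-\frac12$ in theorem 2.1. Independence therefore costs at least half of this exponent. In higher dimensions it costs all of it.

## Conclusion

For Fourier coefficients with polynomial decay of order $L>d$, iterated control variates followed by one suitable correction have, up to constants, the least worst-case variance among unbiased methods with independent points. The ordinary correction suffices when $d\ge3$. When $d\le2$ and the frequency is high, differences on close points give the optimal order. We have not tracked the constants, and we report no numerical experiments. Points chosen according to the observed values of $f$ are outside our lower bounds.

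## 3. Appendix

### 3.1. Proof of lemma 1.2.

Condition on $g$, whose Fourier series converges absolutely. We have
$$H=q(y)\sum_ja_j(g)\lambda_y(j)e_{j-k}(x_0),$$
and $x_0,y_1,\dots,y_p$ are independent and uniform. Integrating first in $x_0$ gives
$$EH=a_k(g),\qquad E|H|^2=\int q(y)^2\sum_j|a_j(g)|^2|\lambda_y(j)|^2\,dy.$$
So the conditional expectation of $\hat a$ is $a_k(f)$.

The variance of $U$ is the average of the covariances of two of its terms. Terms with no common point are independent. The proportion of pairs of terms with exactly $l\ge1$ common points is at most $CN^{-l}$.

Given these $l$ points, a term vanishes unless its other points lie within $2\rho$ of them. This has probability at most $C\rho^{d(p+1-l)}$. By the Cauchy-Schwarz inequality, the conditional expectation of the term has mean square at most $C\rho^{d(p+1-l)}E|H|^2$. The two terms are conditionally independent, so their covariance has the same bound.

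Since $\rho^d\asymp1/N\asymp1/n$, we get $\operatorname{Var}(U)\le Cn^{-p-1}E|H|^2$. We finish by averaging over $g$, using lemma 1.1 and $\int q=1$.

### 3.2. Proof of lemma 1.3.

View $\mathcal H$ as a real Hilbert space. The functions $s_je_j$ and $\mathrm is_je_j$ form an orthonormal basis, which we call $(\phi_l)$. Take the random function $f=\sum_l\xi_l\phi_l$. The $\xi_l$ are independent of each other and of $(X,W)$, with density $2\cos^2(\pi\xi)$ on $[-\frac12,\frac12]$. Then $f\in F_L$.

For $u=\sum_lu_l\phi_l\in\mathcal H$, define the $L^2$ convergent series
$$S(u)=\sum_lu_l\,2\pi\tan(\pi\xi_l).$$
Direct integration gives
$$ES(u)^2=4\pi^2\|u\|^2,\qquad E[\operatorname{Re}a_k(f)\,S(u)]=\operatorname{Re}a_k(u).\tag{3}$$

Suppose that $u$ vanishes at fixed points $x_1,\dots,x_n$. Let $\Psi$ be a square integrable function of $f(x_1),\dots,f(x_n)$. We claim that
$$E[\Psi S(u)]=0.\tag{4}$$
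First let $u$ be a trigonometric polynomial, and fix all the $\xi_l$ with $u_l=0$. The finitely many others have a compactly supported $C^1$ density $\varpi$, and $S(u)\varpi=-\partial_u\varpi$. On each line parallel to $u$, the function $\Psi$ is constant and $\partial_u\varpi$ has integral zero. Fubini's theorem gives (4).

A general $u$ is the limit in $\mathcal H$ of its Fourier sums, whose values at the $x_i$ tend to zero. Subtracting small multiples of fixed trigonometric Lagrange polynomials makes these values zero. So (4) extends to $u$ by (3).

Now let $Y=\operatorname{Re}(\hat a-a_k(f))$, so that $EY^2\le v$. As $E[Y\mid f]=0$, we have $E[YS(g)]=0$. Conditionally on $(X,W)$, apply (3) and (4) to $u=g-G_X$. This gives
$$E[YS(G_X)]=-E[YS(g-G_X)]=\operatorname{Re}E\,a_k(g-G_X).$$
The Cauchy-Schwarz inequality and (3) conclude the proof.

### 3.3. Preliminaries for the lower bounds.

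3.3.1. *Scaling.* Let $0<R\le\rho$. Let $G$ be smooth, with a support of measure at most $\mu$, and with $|\partial^\alpha G|\le AR^{-|\alpha|}$ for $|\alpha|\le L+2$. Then
$$\|G\|_\gamma^2\le CA^2\mu R^{-2\gamma}\qquad(0\le\gamma\le L+1).\tag{5}$$
Parseval's identity gives this for the integers $\gamma\le L+2$, and Hölder's inequality gives the intermediate values.

3.3.2. *Locality.* Let $\Delta_wG=G(\cdot+w)-G$, and consider the Hilbert norm
$$\|G\|_*^2=\rho^{-2L}\|G\|_0^2+\int_{|w|\le\rho/(m+1)}\|\Delta_w^{m+1}G\|_0^2\,\frac{dw}{|w|^{2L+d}}.$$
It is diagonal in the Fourier basis. For $G=e_j$, a change of scale shows that the integral is at most $C|j|^{2L}$, and at least $c|j|^{2L}$ when $|j|\ge1/\rho$. So $\|G\|_*\asymp\|G\|$. Two functions whose supports are more than $\rho$ apart are orthogonal for $\|\cdot\|_*$.

3.3.3. *A partition of $e_k$.* Let $T\ge0$ be the least integer such that $h=2^{-T}\rho$ satisfies $h|k|\le1$. Then $2^T\asymp t$.

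Fix a smooth $\varphi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to $1$. Let $K=\lceil2\sqrt d/h\rceil$. The $K^d$ points of the grid of mesh $1/K$ in $D$ are called *centres*. For a centre $z$ put
$$g_z(x)=e_k(x)\,\varphi(K(x-z)).$$
Then $\sum_zg_z=e_k$ and $a_k(g_z)=K^{-d}$. Each $g_z$ is supported in $B(z,h/2)$ and satisfies $|\partial^\alpha g_z|\le Ch^{-|\alpha|}$ for $|\alpha|\le L+2$. A point belongs to at most $2^d$ of the supports.

### 3.4. Proof of theorem 2.4.

Apply lemma 1.3 with $g=e_k$. Let $G_X$ be the sum of those $g_z$ whose support contains a sample point. There are at most $2^dn$ of them, so
$$0\le a_k(G_X)\le2^dnK^{-d}\le nh^d\le\tfrac1{10}.$$
By (5), $\|G_X\|^2\le Cnh^{d-2L}$. Hence
$$v^{\rm dep}(n,k)\ge ch^{2L-d}/n\asymp n^{-2L/d}t^{d-2L}.$$

The upper bound follows from (1) when $|k|\le n^{1/d}$. Otherwise let $p=\lceil L\rceil$ and $w=k/(2|k|^2)$. For a uniform point $Y$, consider
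$$\overline{e_k(Y)}\,2^{-p}\sum_{i=0}^p(-1)^i\binom pi f(Y+iw)=\sum_ja_j(f)\Big(\frac{1-e_j(w)}2\Big)^pe_{j-k}(Y).$$
Its expectation is $a_k(f)$. Its mean square is at most
$$C\sum_j|a_j(f)|^2\min(1,|j|/|k|)^{2p}\le C|k|^{d-2L}.$$
The average of $\lfloor n/(p+1)\rfloor\ge1$ independent copies has the required variance.

### 3.5. Proof of the lower bound in theorem 2.1.

Since $v\ge v^{\rm dep}$, theorem 2.4 covers bounded $t$. We assume that $t$ is large, so that $T\ge1$.

3.5.1. *Good centres.* Let $\nu$ be the sum of the laws of the $X_i$, a measure of mass $n$. Call a centre $z$ *good* if
$$\nu(B(z,r))\le C_0nr^d\quad\text{for all }r\ge h.\tag{6}$$
If (6) fails for some $r$, every $x$ in the grid cube centred at $z$ satisfies $\nu(B(x,2r))>C_0nr^d$. By the Hardy-Littlewood maximal inequality, the set of all $x$ for which such an $r$ exists has measure at most $C/C_0$. We fix $C_0$ so that at least half of the centres are good, and we put
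$$g=\sum_{z\text{ good}}g_z.$$
Then $a_k(g)\ge\frac12$. We shall construct $G_X$, equal to $g$ at the sample points, such that
$$E\|G_X\|^2\le C\rho^{-2L}\omega(t).\tag{7}$$

This is enough. Since $\omega(t)\le Ct^L$, it implies
$$|E\,a_k(G_X)|\le s_k\,(E\|G_X\|^2)^{1/2}\le Ct^{-L}\omega(t)^{1/2}\le\tfrac14$$
for large $t$. Lemma 1.3 then gives $v(n,k)\ge c\rho^{2L}/\omega(t)$.

We take $G_X=\sum_{z\text{ good}}G_z$. Each $G_z$ will be supported in $B(z,\rho/2)$ and equal to $g_z$ at all the sample points. The choices made below are measurable.

3.5.2. *Interpolation near one centre.* Fix an integer $0\le p\le\lceil L\rceil$ and take $z$ as the origin. List the sample points as $y_0,y_1,\dots$ by increasing distance from $z$, breaking ties by index. If $|y_0|>h$, take $G_z=0$. Suppose from now on that $|y_0|\le h$.

For $i\ge1$, let $r_i$ be the least element of $\{h,2h,4h,\dots,\rho\}$ which is at least $|y_i|$. Put $r_i=\rho$ if there is no such element or no point $y_i$. Thus $r_i<\rho$ implies $|y_i|\le r_i$, and $r_i>h$ implies $|y_i|>r_i/2$ whenever $y_i$ exists. Put $R=r_{p+1}$. We show that we can achieve
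$$\|G_z\|^2\le CR^{d-2L}\prod_{i=1}^p(R/r_i)^2.\tag{8}$$

If $R=h$, take $G_z=g_z$ and use (5). Suppose $R\ge2h$. Call *near* the points $y_0,\dots,y_l$ which lie in $B(0,h)$, and *intermediate* those with $h<r_i<R$. All of these have index at most $p$. The remaining points lie outside $B(0,R/2)$.

For each intermediate point put
$$\ell_i(x)=1-x\cdot y_i/|y_i|^2.$$
This function vanishes at $y_i$ and is at least $\frac12$ on the support of $g_z$. Its gradient has norm at most $1/h$, and $|\ell_i|\le3R/r_i$ on $B(0,R)$. So $\tilde g=g_z/\prod_i\ell_i$, extended by zero, satisfies the same derivative bounds as $g_z$.

We interpolate $\tilde g$ at the near points by the Kergin polynomial [6], in the form given by Micchelli [11]:
$$\Pi(x)=\sum_{i=0}^l\int_{\Sigma_i}D^i\tilde g\Big(y_0+\sum_{a=1}^i\theta_a(y_a-y_0)\Big)[x-y_0,\dots,x-y_{i-1}]\,d\theta.$$
Here $\Sigma_i=\{\theta\in[0,1]^i:\sum_a\theta_a\le1\}$, and the term $i=0$ is $\tilde g(y_0)$. This polynomial has degree at most $l$ and equals $\tilde g$ at $y_0,\dots,y_l$, even when some of them coincide. Indeed, for a plane wave it is Newton's interpolation formula in Hermite-Genocchi form, and Fourier inversion gives the general case. The formula shows that $|\Pi|\le C(R/h)^l$ on $B(0,R)$.

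The polynomial $P=\Pi\prod_i\ell_i$ has degree at most $p$ and equals $g_z$ at the near and intermediate points. It satisfies
$$|P|\le C\prod_{i=1}^p(R/r_i)\quad\text{on }B(0,R).\tag{9}$$
Fix a smooth $\chi$, equal to $1$ on $B(0,\frac14)$ and supported in $B(0,\frac12)$, and write $\chi_R=\chi(\cdot/R)$. Then $\chi_R=1$ on the support of $g_z$, and $\chi_R=0$ at the remaining points. So $G_z=P\chi_R$ equals $g_z$ at all the sample points. As $P$ has bounded degree, each derivative of $G_z$ costs a factor at most $C/R$ in (9). Now (5) gives (8).

3.5.3. *Summation over the centres.* Let $n_z$ be the number of sample points in $B(z,3\rho)$. At most $Cn_z$ centres $z'$ within $2\rho$ of $z$ have $G_{z'}\ne0$. The other $G_{z'}$ are orthogonal to $G_z$ for $\|\cdot\|_*$. Hence
$$\|G_X\|^2\le C\sum_{z\text{ good}}n_z\|G_z\|^2.\tag{10}$$

Let $u=(u_1\le\dots\le u_{p+1})$ have entries in $\{2^{-T},\dots,\frac12,1\}$. Let $\mathcal E(z,u)$ be the event that $|y_0|\le h$ and $r_i=u_i\rho$ for $1\le i\le p+1$. On this event, sample points with distinct indices lie in $B(z,h)$ and in each of the balls $B(z,u_i\rho)$ with $u_i<1$.

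Sum over the possible indices. By independence, the sum of the probabilities is at most the product of the $\nu$-measures of these balls. Given the selected points, the expectation of $n_z$ is at most $p+2+\nu(B(z,3\rho))\le C$. There are at most $Ch^{-d}$ centres, so (6) gives
$$\sum_{z\text{ good}}E[n_z1_{\mathcal E(z,u)}]\le C\rho^{-d}\prod_{i=1}^{p+1}u_i^d.\tag{11}$$
Combining (8), (10) and (11), we obtain
$$E\|G_X\|^2\le C\rho^{-2L}\sum_u\Theta(u),\qquad\Theta(u)=u_{p+1}^{2(d+p-L)}\prod_{i=1}^pu_i^{d-2}.\tag{12}$$

If $d\ge3$, take $p=\lceil L\rceil$. All the exponents are positive, so the sum is bounded.

If $d=1$, summing over each of $u_1,\dots,u_p$ gives a factor at most $Ct$. With $p=m$, the sum in (12) is at most $Ct^m$. With $p=m-1$, the exponent of $u_{p+1}$ is $-2\tau$. The sum is then at most $Ct^{m-1+2\tau}$ if $\tau>0$, and at most $Ct^{m-1}\log t$ if $\tau=0$.

This proves (7) except in two cases, which need better interpolants.

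3.5.4. *The case $d=1$, $\tau=\frac12$.* Take $p=m$. Write $r=r_p$, $R=2^Jr$ and $A=(r_1\cdots r_p)^{-1}$. Then (8) reads $\|G_z\|^2\le CA^2$. We improve it to
$$\|G_z\|^2\le CA^2/(1+J),\tag{13}$$
for which we may assume $J\ge2$.

The points $y_0,\dots,y_p$ lie in $[-r,r]$, and the proof of (9) gives $|P|\le CAr^p$ on this interval. Write $P=\alpha x^p+P_0$ with $\deg P_0<p$. Then $|\alpha|\le CA$, and $|P_0|\le CArR^{p-1}$ on $[-R,R]$. Take
$$G_z=P_0\chi_R+\frac{\alpha}{J-1}\sum_{i=2}^J\psi_i,\qquad\psi_i=x^p\chi_{2^ir}.$$
This function equals $P$ on $[-r,r]$ and vanishes outside $[-R/2,R/2]$, so it still equals $g_z$ at the sample points.

By (5), $\|P_0\chi_R\|^2\le CA^24^{-J}$ and $\|\psi_i\|_\gamma\le C(2^ir)^{L-\gamma}$. For $i\le i'$ it follows that
$$|\langle\psi_i,\psi_{i'}\rangle_{\mathcal H}|\le\|\psi_i\|_{L-1}\|\psi_{i'}\|_{L+1}\le C2^{i-i'}.$$
Hence $\|\sum_i\psi_i\|^2\le CJ$, which proves (13).

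We may now divide $\Theta(u)$ by $1+J$ in (12), where $2^J=u_{p+1}/u_p$. The sum becomes at most
$$Ct^{p-1}\sum_{J=0}^T(T+1-J)\frac{2^J}{1+J}\le Ct^{p-1}\frac{2^T}{1+T}\le\frac{Ct^m}{\log t}.$$

3.5.5. *The case $d=2$.* Take $p=\lceil L\rceil$, so that $\Theta(u)\le u_{p+1}^4$. We use the fact that in the plane one affine factor can vanish at two points. For $1\le i<p$ put
$$b_i=\max(h/r_i,\ r_{i+1}/R)\le1.$$

If $b_i<1$, both $y_i$ and $y_{i+1}$ are intermediate. Draw the line through them, choosing the horizontal line if they coincide. Let $\delta$ be its distance from $z$. When $\delta\ge h$, we can replace $\ell_i\ell_{i+1}$ in section 3.5.2 by the affine function which is $1$ at $z$ and $0$ on this line. This function is at least $\frac12$ on the support of $g_z$, has gradient of norm at most $1/h$, and is bounded by $2R/\delta$ on $B(z,R)$. The bound (8) is then multiplied by $(r_ir_{i+1}/(R\delta))^2$.

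Let $G_z$ have the least norm among these interpolants and the original one. For every $i$ with $b_i<1$, the bound (8) now holds with the additional factor
$$\eta=\min\big(1,(b_ir_i/\delta)^2\big).$$
This includes the case $\delta<h$, where $\eta=1$ because $b_ir_i\ge h$.

Fix $u$ and such an $i$. We repeat the proof of (11), keeping the integrals over the positions $x,x'$ of the two points:
$$\sum_{z\text{ good}}E[n_z1_{\mathcal E(z,u)}\eta]\le C\frac{h^2}{\rho^2}\prod_{l\ne i,i+1}u_l^2\iint\sum_{z\in Z(x,x')}\eta\ d\nu(x')\,d\nu(x).$$
Here $Z(x,x')$ is the set of good centres with $|z-x|\le r_i$ and $|z-x'|\le r_{i+1}$.

Cut the disc $B(x,r_i)$ into strips of width $b_ir_i\ge h$ parallel to the line. Each strip contains at most $Cb_ir_i^2/h^2$ centres, and $\eta\le C/a^2$ on the $a$th strip from the line. So the inner sum is at most $Cb_ir_i^2/h^2$.

For a given $x$, this sum is empty unless some good centre $z_0$ lies within $r_i$ of $x$. In that case it is still empty unless $x'\in B(z_0,3r_{i+1})$, a ball of $\nu$-measure at most $Cu_{i+1}^2$ by (6). The double integral is therefore at most $Cn\,u_{i+1}^2b_ir_i^2/h^2$. We have obtained the right side of (11) multiplied by $b_i$.

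For each $u$ we use the best $i$, or (11) itself if all the $b_i$ equal $1$. This gives
$$E\|G_X\|^2\le C\rho^{-2L}\sum_uu_{p+1}^4\min_{1\le i<p}b_i.$$

Fix $R$, and suppose that $\min_ib_i=2^{-a}$. For each $i<p$, either $r_i\le2^ah$ or $r_{i+1}\ge2^{-a}R$. Since the sequence is nondecreasing, all but at most one of $r_1,\dots,r_p$ lie in $[h,2^ah]\cup[2^{-a}R,R]$. There are at most $C(a+1)^p(T+1)$ such sequences. The last sum is thus at most
$$C(T+1)\sum_{a\ge0}(a+1)^p2^{-a}\sum_{u_{p+1}}u_{p+1}^4\le C\log t.$$
This proves (7) in the last case, and theorem 2.1 follows.

## References

[1] N. S. BAKHVALOV, On the approximate calculation of multiple integrals (1959), English translation, J. Complexity 31 (2015), pp. 502-516.

[2] A. DERUMIGNY, J. SCHMIDT-HIEBER, On lower bounds for the bias-variance trade-off, Ann. Statist. 51 (2023). arXiv:2006.00278.

[3] R. D. GILL, B. Y. LEVIT, Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, Bernoulli 1 (1995), pp. 59-79.

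[4] J. M. HAMMERSLEY, K. W. MORTON, A new Monte Carlo technique: antithetic variates, Proc. Cambridge Philos. Soc. 52 (1956), pp. 449-475.

[5] W. HOEFFDING, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948), pp. 293-325.

[6] P. KERGIN, A natural interpolation of $C^K$ functions, J. Approx. Theory 29 (1980), pp. 278-293.

[7] D. KRIEG, Optimal Monte Carlo methods for $L^2$-approximation, Constr. Approx. 49 (2019), pp. 385-403. arXiv:1705.04567.

[8] S. MAIRE, Reducing variance using iterated control variates, J. Statist. Comput. Simulation 73 (2003).

[9] E. MASRY, Random sampling of deterministic signals: statistical analysis of Fourier transform estimates, IEEE Trans. Signal Process. 54 (2006).

[10] E. MASRY, A. VADREVU, Random sampling estimates of Fourier transforms: antithetical stratified Monte Carlo, IEEE Trans. Signal Process. 57 (2009).

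[11] C. A. MICCHELLI, A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation, Rocky Mountain J. Math. 10 (1980), pp. 485-497.

[12] E. NOVAK, M. ULLRICH, H. WOŹNIAKOWSKI, Complexity of oscillatory integration for univariate Sobolev spaces, J. Complexity 31 (2015), pp. 15-41. arXiv:1311.1528.

[13] Y. SHEN, C. GAO, D. WITTEN, F. HAN, Optimal estimation of variance in nonparametric regression with random design, Ann. Statist. 48 (2020).

[14] A. TARCZYNSKI, B. I. AHMAD, Estimation of Fourier transform using alias-free hybrid-stratified sampling, IEEE Trans. Signal Process. 64 (2016). doi:10.1109/TSP.2016.2540602.
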